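# Superlinear convergence and worst-case order of a trust region method with capped Cauchy-length radius

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the adaptive trust region method of Peyghami and Ataee Tarzanagh (Comput Optim Appl 61:321–341, 2015) when its radius is the length of the Cauchy step times a multiplier capped at $v$. The Newton step may then be infeasible infinitely often. We assume convergence to a nondegenerate minimizer, asymptotically exact subproblem solutions, and bounded positive definite Hessian or secant matrices satisfying the Dennis–Moré condition. We prove that the root convergence factor is exactly $\max\{1-v,0\}$, so the convergence is R-superlinear if and only if $v\ge1$. For $v>1$, exact Lipschitz Hessians and exact subproblem solutions, the worst R-order over problems of any dimension with condition number at most $\kappa$ is $2^{1/N}$. Here $N=\log\kappa/\log\Lambda+O_v(1)$, and $\Lambda$ is determined from $v$ by a quotient of theta functions. With Steihaug–Toint steps, the convergence can be merely linear for every cap.

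**Keywords** Trust region methods · Adaptive radius · Superlinear convergence · Theta functions

## 1 Introduction

We are concerned with the unconstrained problem

$$\min_{x\in R^n} f(x), \tag{1}$$

where $f$ has continuous second derivatives. At an iterate $x_k$, a trust region (TR) method [4] obtains a trial step $d_k$ from the subproblem

$$\min\ m_k(d)=g_k^Td+\tfrac12d^TB_kd\qquad s.t.\quad \|d\|\le\Delta_k. \tag{2}$$

Here $g_k=\nabla f(x_k)$, the matrix $B_k$ is the Hessian or an approximation of it, and the norm is Euclidean.

Adaptive TR methods compute the radius from current derivative information. Fan and Yuan [6] took a multiple of $\|g_k\|$. Shi and Guo [14] started from the length of the step that minimizes the model along a descent direction $q_k$. Peyghami and Ataee Tarzanagh [11] multiplied this length by a factor $v_k$, which grows after very successful iterations up to a cap $v_{\max}$, and combined it with a relaxed nonmonotone acceptance test. Their large scale experiments use $q_k=-g_k$. For positive definite $B_k$, the radius is then

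$$\Delta_k=\min\Big\{v_k\frac{\|g_k\|}{\rho_k},\ \Delta_{\max}\Big\},\qquad \rho_k=\frac{g_k^TB_kg_k}{\|g_k\|^2},\qquad v_k\le v:=v_{\max}. \tag{3}$$

The quantity $\|g_k\|/\rho_k$ is the length of the unconstrained Cauchy step.

The superlinear convergence theorem in [11, Theorem 4.1] assumes that $-B_k^{-1}g_k$ solves (2). This step is never shorter than the Cauchy step, and it can be longer by a factor proportional to the condition number. Hence no cap ensures its feasibility. We ask how fast the method converges without this assumption.

The local analyses of TR radius rules known to us assume or prove that the constraint is eventually inactive, see e.g. [4,11,13,15]. The closest work is that of Rieussec and Bastin [13]. They show that a capped multiple of $\|g_k\|$ becomes inactive if the cap exceeds a constant depending on the solution, and that such a condition cannot be avoided. Indeed, on $f(x)=\alpha x^2/2$, the bound $\Delta_k\le\bar\mu|g_k|$ forces $|x_{k+1}|\ge(1-\bar\mu\alpha)|x_k|$. Kamandi et al. [9] changed the Shi–Guo rule by bounding the radius below by a multiple of the previous one.

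On quadratics, exact TR steps are steps of the ball-proximal method [8]. Richtárik and Li [12] analyze that method on convex functions, in particular for constant, geometric, gradient-based and gap-based radii. Their bounds involve the initial distance to the solution.

In this paper, we show that (3) gives fast convergence even if the constraint never becomes permanently inactive. The reason is that a boundary step acts on the gradient as a step of shifted inverse iteration. This lowers $\rho_k$ and so enlarges the next radius relative to the gradient. Our results concern convergence to a minimizer $x^*$ with positive definite Hessian.

* For bounded positive definite Hessian or secant matrices with the Dennis–Moré property, and asymptotically exact steps, we have $\|x_k-x^*\|^{1/k}\to\max\{1-v,0\}$ (Theorem 3.1). The threshold $v=1$ is thus the same for all problems.
* For $v>1$, the exact method with $v_k\equiv v$ and $\Delta_{\max}=\infty$ terminates on strictly convex quadratics. Over all dimensions and condition numbers at most $\kappa$, the largest number of steps is $N=\log_\Lambda\kappa+O_v(1)$ (Theorem 4.1), where $\Lambda>1$ solves
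$$v=\Lambda^{3/4}\,\frac{\sum_{j\in Z}\Lambda^{-j^2}}{\sum_{j\in Z}\Lambda^{-(j+1/2)^2}}. \tag{4}$$
* If $v>1$ and $\nabla^2f(x^*)$ has condition number at most $\kappa$, the convergence in the first item is $(N+1)$-step Q-superlinear (Theorem 4.2). With exact Lipschitz Hessians and exact steps it is $N$-step quadratic. For $\kappa>1$, the resulting R-order $2^{1/N}$ is attained on a smooth function, from an open set of starting points (Theorem 4.3).

Section 2 states the algorithm. The root convergence factor is found in Sect. 3, and the worst-case order in Sect. 4. Section 5 gives examples, including one showing that the Steihaug–Toint solver used in [11] is not accurate enough for these results. Section 6 concludes.

## 2 The algorithm

We consider the method of [11] with $q_k=-g_k$, positive definite $B_k$ and zero stopping tolerance. Its ratio is

$$r_k=\frac{C_k-f(x_k+d_k)}{Pred_k},\qquad Pred_k=m_k(0)-m_k(d_k).$$

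In [11], $C_k=(1+\varphi_k)R_k$, where $R_k$ is a convex combination of $f(x_k)$ and the largest recent function value, and $\varphi_kR_k\ge0$. We use only the inequality $C_k\ge f(x_k)$, so the monotone method is covered as well.

The trial step is required to satisfy $Pred_k>0$ and

$$(B_k+\lambda_kI)d_k=-g_k+e_k,\quad \lambda_k\ge0,\quad \|d_k\|\le\Delta_k,\quad \lambda_k(\Delta_k-\|d_k\|)=0. \tag{5}$$

For $e_k=0$, these conditions characterize the solution of (2) [4]. The Lanczos method of [7] produces such steps with a prescribed bound on the residual $e_k$.

**Algorithm 2.1**

**Step 0.** Choose $x_0$, a symmetric positive definite $B_0$, and constants $0<\mu_2<\mu_1<1$, $0<\sigma_0<1<\sigma_1$, $0<v_0\le v$, $\Delta_{\max}\in(0,\infty]$. Put $k=0$.

**Step 1.** Stop if $g_k=0$.

**Step 2.** Compute $\Delta_k$ from (3) and a step $d_k$ satisfying (5).

**Step 3.** If $r_k\ge\mu_2$, the iteration is successful and $x_{k+1}=x_k+d_k$. Otherwise $x_{k+1}=x_k$.

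**Step 4.** Put $v_{k+1}=\min\{\sigma_1v_k,v\}$ if $r_k\ge\mu_1$, $v_{k+1}=\sigma_0v_k$ if $r_k<\mu_2$, and $v_{k+1}=v_k$ otherwise.

**Step 5.** Choose a symmetric positive definite $B_{k+1}$, increase $k$ by one and return to Step 1.

**Remark 2.1** By a *quadratic run* we mean a run on $f(x)=\frac12x^TAx$, with $A$ positive definite, $B_k=A$, $e_k=0$, $v_0=v$ and $\Delta_{\max}=\infty$. In such a run $r_k\ge1$, $v_k=v$ and

$$g_{k+1}=-\lambda_kd_k=\lambda_k(A+\lambda_kI)^{-1}g_k. \tag{6}$$

Thus $g_{k+1}=0$ exactly when $\lambda_k=0$, and all later iterates are then taken to be zero. Multiplying $A$ by a positive number does not change the iterates.

We write $u_k=g_k/\|g_k\|$, $\theta_k=\|g_{k+1}\|/\|g_k\|$ and $t_+=\max\{t,0\}$. The notation $a_k\asymp b_k$ means that $a_k/b_k$ lies between two positive constants for all large $k$.

## 3 Convergence analysis

We work under the following assumptions.

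* **A1** The sequence $\{x_k\}$ is infinite and converges to a stationary point $x^*$ at which $A=\nabla^2f(x^*)$ has smallest eigenvalue $\alpha>0$.
* **A2** We have $\|B_k\|\le\bar b$ for some constant $\bar b$, $\|(B_k-A)d_k\|=o(\|d_k\|)$ and $\|e_k\|=o(\|g_k\|)$.
* **A3** Along the successful iterations, $\|(B_{k+1}-A)d_k\|=o(\|d_k\|)$.

**Remark 3.1** The second condition in A2 is that of Dennis and Moré [5]. It is assumed in [11, Theorem 4.1], as is the bound on $B_k$. Under A1, Assumption A3 holds whenever the secant equation $B_{k+1}d_k=g_{k+1}-g_k$ holds at all late successful iterations. This includes the BFGS update of [11], since its curvature test is passed near $x^*$. For exact Hessians, all the conditions on $B_k$ in A2 and A3 follow from A1.

**Lemma 3.1** *Under A1 and A2, we have $r_k\ge\mu_1$ and $v_k=v$ for all large $k$. Moreover,*

$$\|g_k\|\asymp(1+\lambda_k)\|d_k\|, \tag{7}$$

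$$g_{k+1}=g_k+Ad_k+o(\|d_k\|)=-\lambda_kd_k+o(\|g_k\|). \tag{8}$$

*Proof* By (5) and A2,

$$(A+\lambda_kI)d_k=-g_k+o(\|g_k\|)+o(\|d_k\|).$$

This gives (7), and so $d_k\to0$. From (5), (7) and A2, for large $k$,

$$Pred_k=\tfrac12d_k^TB_kd_k+\lambda_k\|d_k\|^2-e_k^Td_k\ge\tfrac{\alpha}{4}\|d_k\|^2.$$

Taylor's theorem and A2 give $f(x_k)-f(x_k+d_k)-Pred_k=o(\|d_k\|^2)$. Since $C_k\ge f(x_k)$, we obtain $\liminf r_k\ge1$. Hence all late steps are accepted and $v_k$ reaches $v$. Taylor's theorem for the gradient and the first display of this proof now give (8). □

**Lemma 3.2** *Let A1–A3 hold. Then $\liminf\theta_k\ge1-v$. Moreover, fix $\delta>0$. As $k\to\infty$ through indices with $\theta_k\ge\delta$, we eventually have $\|d_k\|=v\|g_k\|/\rho_k$, and*

$$u_{k+1}=-\frac{d_k}{\|d_k\|}+o(1),\qquad \rho_{k+1}=u_{k+1}^TAu_{k+1}+o(1), \tag{9}$$

$$\theta_k+v\,\frac{\rho_{k+1}}{\rho_k}\le1+o(1). \tag{10}$$

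*Proof* Put $h=(B_k+\lambda_kI)d_k=-g_k+e_k$. By A2, $h^TB_kh/\|h\|^2=\rho_k+o(1)$. The Cauchy–Schwarz inequality gives

$$\|h\|^4\le h^T(B_k+\lambda_kI)h\cdot h^T(B_k+\lambda_kI)^{-1}h\le(\rho_k+\lambda_k+o(1))\|h\|^3\|d_k\|.$$

As $\rho_k\|d_k\|\le v\|g_k\|$, this and (7) yield $\lambda_k\|d_k\|\ge(1-v-o(1))\|g_k\|$. The first claim follows from (8).

Now let $\theta_k\ge\delta$. Then (8) reads $g_{k+1}=-\lambda_kd_k+o(\|g_{k+1}\|)$. So $\lambda_k>0$ for large $k$, and the first relation in (9) holds. The step lies on the boundary and tends to zero, whence $\|d_k\|=v\|g_k\|/\rho_k$. The second relation in (9) follows from the first, A3 and the bound on $B_{k+1}$.

Finally, multiply $g_k=g_{k+1}-Ad_k+o(\|d_k\|)$ by $u_{k+1}^T$. Using (9), we get

$$\|g_k\|\ge\|g_{k+1}\|+\rho_{k+1}\|d_k\|+o(\|d_k\|).$$

Division by $\|g_k\|$ gives (10). □

By (9), after a step with $\theta_k\ge\delta$, the number $1/\rho_{k+1}$ is asymptotically the Barzilai–Borwein steplength [2]. This is why $B_k$ need not converge to $A$ in the next theorem.

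**Theorem 3.1** *Under A1–A3,*

$$\lim_{k\to\infty}\|x_k-x^*\|^{1/k}=(1-v)_+.$$

*In particular, the convergence is R-superlinear if and only if $v\ge1$.*

*Proof* Since $\|x_k-x^*\|\asymp\|g_k\|$, it suffices to consider the gradients. Lemma 3.2 gives $\liminf\|g_k\|^{1/k}\ge(1-v)_+$.

Fix $\sigma>(1-v)_+$ and choose $\xi>0$ with $1+\xi-v<\sigma$. The numbers

$$\gamma_\ell=\Big(1+\xi-v\big(\alpha/(2\bar b)\big)^{1/\ell}\Big)_+$$

are smaller than $\sigma$ for large $\ell$. Thus there is $K\ge1$ with $\gamma_\ell^\ell\le K\sigma^\ell$ for all $\ell\ge1$. Put $\delta=\sigma/K$. By Lemma 3.2, there is $k_0$ such that

$$k\ge k_0,\ \theta_k\ge\delta\quad\Longrightarrow\quad\rho_{k+1}\ge\alpha/2,\quad\theta_k+v\rho_{k+1}/\rho_k\le1+\xi.$$

Suppose that $\theta_k\ge\delta$ for $i\le k<i+\ell$, where $i\ge k_0$. Two applications of the arithmetic–geometric mean inequality give

$$\Big(\prod_{k=i}^{i+\ell-1}\theta_k\Big)^{1/\ell}\le1+\xi-\frac v\ell\sum_{k=i}^{i+\ell-1}\frac{\rho_{k+1}}{\rho_k}\le1+\xi-v\Big(\frac{\rho_{i+\ell}}{\rho_i}\Big)^{1/\ell}\le\gamma_\ell. \tag{11}$$

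Cut the list $k_0,\dots,k-1$ after each index $j$ with $\theta_j<\delta$. On a block of $\ell+1$ indices ending at a cut, the product of the $\theta_j$ is at most $K\sigma^\ell\delta=\sigma^{\ell+1}$. On a remaining final block of $\ell$ indices, it is at most $K\sigma^\ell$. Therefore $\|g_k\|\le K\sigma^{k-k_0}\|g_{k_0}\|$. Since $\sigma>(1-v)_+$ was arbitrary, the theorem follows. □

**Remark 3.2** In a quadratic run, (10) holds without an error term whenever $g_{k+1}\neq0$. If $A$ has condition number $\kappa$, the argument in (11) then gives

$$\|g_k\|\le\big(1-v\kappa^{-1/k}\big)_+^k\,\|g_0\|,\qquad k\ge1.$$

For $v=1$, the factor is at most $(\ln\kappa/k)^k$, although no step is longer than the exact steepest descent step. A similar passage from a finite budget to a product bound is used for constant radii in [12, Theorem 3.4].

## 4 Convergence rate analysis

Throughout this section $v>1$. Let $N=N(\kappa,v)$ be the least integer such that $g_N=0$ in every quadratic run, in any dimension, whose matrix has condition number at most $\kappa$. It is finite by Remark 3.2. We first determine its growth, and then show that it governs the local rate on general functions.

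### 4.1 Termination on quadratics

We use Jacobi's triple product identity [16, Chap. 21]:

$$\sum_{j\in Z}\beta^{j(j-1)/2}z^j=(1+z)\prod_{m\ge1}(1-\beta^m)(1+\beta^mz)(1+\beta^m/z),\qquad0<\beta<1,\ z\ne0. \tag{12}$$

For $\Lambda>1$, put $\Theta(\zeta)=\sum_{j\in Z}\Lambda^{-(j+\zeta)^2}$ and $Q=e^{-\pi^2/\ln\Lambda}$. Poisson summation and (12) give

$$\Theta(\zeta)=\sqrt{\pi/\ln\Lambda}\ \prod_{m\ge1}(1-Q^{2m})\big(1+2Q^{2m-1}\cos2\pi\zeta+Q^{4m-2}\big).$$

Hence, for all real $\zeta$,

$$\Theta(1/2)\le\Theta(\zeta)\le\Theta(0). \tag{13}$$

The product also shows that $\Theta(0)/\Theta(1/2)$ increases with $\Lambda$ and tends to $1$ as $\Lambda\downarrow1$. So equation (4), which reads $v=\Lambda^{3/4}\Theta(0)/\Theta(1/2)$, has a unique solution $\Lambda>1$. We fix this solution and define

$$W(s)=\sum_{i\ge1}s^{2i}\Lambda^{-i(i+1)}\Big(1-\frac{s\Lambda^{-i}}{v}\Big),\qquad s>0. \tag{14}$$

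**Lemma 4.1** *For all $s>0$, we have $W(s)\ge0$ and*

$$W(\Lambda s)=s^2\big(1-s/v+W(s)\big). \tag{15}$$

*Moreover, $W(s)\le1/2$ for $s\le\Lambda/\sqrt3$.*

*Proof* Shifting the summation index gives (15). If $s\le\Lambda/\sqrt3$, the $i$th term of (14) is at most $3^{-i}$, which proves the last claim.

If $s\le v\Lambda$, all terms of (14) are nonnegative. Let $s=\Lambda^\zeta>v\Lambda$, and extend the sum to all $i\in Z$. The added terms are negative. Completing the squares in the exponents, we obtain

$$W(s)\ge\Lambda^{(\zeta-1/2)^2}\Big(\Theta(\tfrac12-\zeta)-\frac{\Lambda^{3/4}}{v}\,\Theta(-\zeta)\Big).$$

The right-hand side is nonnegative by (13) and (4). □

Following Akaike's treatment of steepest descent [1], we regard the normalized gradient of a quadratic run as a probability distribution on the eigenvalues $a$ of $A$. We write $E_k[\phi(a)]=u_k^T\phi(A)u_k$, so that $\rho_k=E_k[a]$. If $g_{k+1}\ne0$, then (6) and $\|d_k\|=v\|g_k\|/\rho_k$ give

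$$E_{k+1}[\phi(a)]=\frac{\rho_k^2}{v^2}\,E_k\Big[\frac{\phi(a)}{(a+\lambda_k)^2}\Big]. \tag{16}$$

**Lemma 4.2** *In a quadratic run, let $g_k\ne0$, $b>0$ and $E_k[W(a/b)]\le1/2$. Then $\rho_k\le3vb/2$. If also $g_{k+1}\ne0$, then $E_{k+1}[W(\Lambda a/b)]\le1/2$.*

*Proof* Put $t=\rho_k/(vb)$. By Lemma 4.1,

$$0\le E_k\Big[\frac{b^2}{a^2}W(\Lambda a/b)\Big]=1-t+E_k[W(a/b)]\le\frac32-t.$$

This proves the first claim. Since $W\ge0$ and $\lambda_k\ge0$, (16) gives

$$E_{k+1}[W(\Lambda a/b)]=t^2E_k\Big[\frac{b^2}{(a+\lambda_k)^2}W(\Lambda a/b)\Big]\le t^2\Big(\frac32-t\Big)\le\frac12.\qquad□$$

**Lemma 4.3** *There is a constant $c_v$, depending only on $v$, with the following property. For every $n\ge1$, some quadratic run in $R^n$ with condition number at most $c_v\Lambda^n$ has $g_{n-1}\ne0$.*

*Proof* The construction is given in the Appendix. □

**Theorem 4.1** *For $v>1$ and $\kappa\ge1$,*

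$$\big\lfloor\log_\Lambda(\kappa/c_v)\big\rfloor\le N(\kappa,v)\le\log_\Lambda(3v\kappa).$$

*Proof* The lower bound follows from Lemma 4.3. For the upper bound, take a run with $g_{N-1}\ne0$, scaled so that the spectrum of $A$ lies in $[1,\kappa]$. Put $b_k=\sqrt3\,\kappa\Lambda^{-k-1}$. Lemma 4.1 gives $E_0[W(a/b_0)]\le1/2$. By Lemma 4.2, $E_k[W(a/b_k)]\le1/2$ for all $k\le N-1$, and

$$1\le\rho_{N-1}\le\tfrac32vb_{N-1}\le3v\kappa\Lambda^{-N}.\qquad□$$

**Remark 4.1** We have $N=1$ if and only if

$$v^2\ge\frac{4(\kappa^2+\kappa+1)^3}{27\kappa^2(\kappa+1)^2}. \tag{17}$$

Indeed, $N=1$ means that $\rho_0^2E_0[a^{-2}]\le v^2$ for every finitely supported distribution on $[1,\kappa]$. By convexity,

$$E_0[a^{-2}]\le\big(\kappa^2+\kappa+1-(\kappa+1)\rho_0\big)/\kappa^2,$$

with equality for distributions on the endpoints. The product of this bound with $\rho_0^2$ is largest at $\rho_0=2(\kappa^2+\kappa+1)/(3\kappa+3)\in[1,\kappa]$, which gives (17).

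### 4.2 General functions

**Theorem 4.2** *Let A1–A3 hold, let $v>1$, and let $A$ have condition number at most $\kappa$. Then*

$$\|x_{k+N+1}-x^*\|=o(\|x_k-x^*\|).$$

*Proof* The ratios $\theta_k$ are bounded, by (7) and (8). If the claim fails, there are $\delta>0$ and infinitely many $k$ with $\theta_k,\dots,\theta_{k+N}\ge\delta$. For large such $k$ and $1\le i\le N$, Lemma 3.2 gives $\|d_{k+i}\|/\|g_{k+i}\|\ge v/\bar b$. By (7), both this quotient and $\lambda_{k+i}$ are bounded.

Pass to a subsequence along which $u_{k+i}\to\bar u_i$, $d_{k+i}/\|g_{k+i}\|\to\bar d_i$ and $\lambda_{k+i}\to\bar\lambda_i$. From (5), A2, (8) and Lemma 3.2,

$$(A+\bar\lambda_iI)\bar d_i=-\bar u_i,\qquad\|\bar d_i\|=\frac{v}{\bar u_i^TA\bar u_i},\qquad\bar\lambda_i\|\bar d_i\|\ge\delta\qquad(1\le i\le N),$$

and $\bar u_{i+1}=-\bar d_i/\|\bar d_i\|$ for $i<N$. So the quadratic run with initial gradient $\bar u_1$ has $N$ positive multipliers. This contradicts the definition of $N$. □

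For $g\ne0$ and positive definite $B$, let $D(g,B)=-(B+\lambda I)^{-1}g$ be the exact TR step for the radius $\Delta=v\|g\|^3/g^TBg$. It is positively homogeneous of degree one in $g$.

Near a pair with $\|B^{-1}g\|<\Delta$, we have $\lambda=0$. Near any other pair, $\lambda$ is the positive part of the root $\tilde\lambda$ of $\|(B+\tilde\lambda I)^{-1}g\|=\Delta$, which is smooth by the implicit function theorem. Thus $D$ is locally Lipschitz, and it is smooth wherever $\|B^{-1}g\|\ne\Delta$. The next lemma provides a longest run on which all steps are smooth.

**Lemma 4.4** *For $\kappa>1$, some quadratic run with spectrum in $[1,\kappa]$ has $g_{N-1}\ne0$ and $\|A^{-1}g_{N-1}\|<\Delta_{N-1}$.*

*Proof* This is also proved in the Appendix. □

We say that the R-order is at least $p>1$ if $\ln(1/\|x_k-x^*\|)\ge cp^k$ for some $c>0$ and all large $k$. It is exactly $p$ if $\ln(1/\|x_k-x^*\|)\asymp p^k$.

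**Theorem 4.3** *Let $v>1$, $\kappa>1$ and $N=N(\kappa,v)$.*

*(i) Let A1 hold, let $A$ have condition number at most $\kappa$, and let $\nabla^2f$ be Lipschitz near $x^*$. If $B_k=\nabla^2f(x_k)$ and $e_k=0$ for all large $k$, then*

$$\|x_{k+N}-x^*\|=O(\|x_k-x^*\|^2).$$

*In particular, the R-order is at least $2^{1/N}$.*

*(ii) There is a strongly convex $C^\infty$ function, whose Hessian at the minimizer has condition number at most $\kappa$, with the following property. For a nonempty open set of starting points, Algorithm 2.1 with $v_0=v$, exact Hessians and exact steps converges with R-order exactly $2^{1/N}$. If $N\ge2$, then $\lambda_k>0$ infinitely often and the convergence is not Q-superlinear.*

*Proof* (i) Take $x^*=0$, and put $F(x)=x+D(Ax,A)$ and $F(0)=0$. This map is positively homogeneous and Lipschitz on the unit sphere, so it is globally Lipschitz. Its $N$th iterate $F^N$ is zero.

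By Lemma 3.1 and $\|g_k\|/\rho_k\to0$, we have $x_{k+1}=x_k+D(g_k,B_k)$ for large $k$. Since $g_k=Ax_k+O(\|x_k\|^2)$ and $B_k=A+O(\|x_k\|)$,

$$x_{k+1}=x_k+\|x_k\|\,D\big(g_k/\|x_k\|,B_k\big)=F(x_k)+O(\|x_k\|^2).$$

Induction gives $x_{k+j}=F^j(x_k)+O(\|x_k\|^2)$ for $j\le N$. Taking $j=N$ proves (i).

(ii) We construct a function on which each Newton step sends the iterate back to the start of a longest run. Let $A_0$ and $u$ be the matrix and the initial gradient from Lemma 4.4, with $u$ scaled so that $\|A_0^{-1}u\|=1$. Use four blocks of variables $x=(x^1,x^2,x^3,x^4)$, indexed modulo 4, and put

$$A=\operatorname{diag}(A_0,A_0,A_0,A_0),\qquad\psi(x)=\sum_{i=1}^4\|x^i\|^2\,u^Tx^{i+1}.$$

Let $f(x)=\frac12x^TAx+\chi(x/\varepsilon)\psi(x)$, where $\chi$ is smooth, compactly supported and equal to one near $0$. The Hessian of the second term is $O(\varepsilon)$ uniformly, so $f$ is strongly convex for small $\varepsilon$.

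Near $0$, the bound $\Delta_{\max}$ is inactive, $Pred_k\ge\frac12d_k^TB_kd_k$, and the model error is $O(\|d_k\|^3)$. Hence $r_k\ge\mu_1$ there, and the algorithm iterates the map

$$\Phi(x)=x+D(\nabla f(x),\nabla^2f(x)).$$

Near $0$, this map commutes with the shift $Sx=(x^2,x^3,x^4,x^1)$.

*The return map.* For small $|t|$, define

$$\Phi_t(y)=y+D\big(Ay+t\nabla\psi(y),\,A+t\nabla^2\psi(y)\big).$$

Then $\Phi(ty)=t\Phi_t(y)$ for $t>0$, and $\Phi_0=F$. Let $\bar y=(A_0^{-1}u,0,0,0)$. By Lemma 4.4, the map $z(t,y)=\Phi_t^{N-1}(y)$ is smooth near $(0,\bar y)$, and $z(0,\bar y)=(\bar z,0,0,0)$ with $\bar z\ne0$. Moreover, for $(t,y)$ near $(0,\bar y)$, the step from $z(t,y)$ is a full Newton step. Since $\nabla^2\psi(z)z=2\nabla\psi(z)$, we get

$$\Phi^N(ty)=t^2H(t,y),\qquad H(t,y)=\big(A+t\nabla^2\psi(z)\big)^{-1}\nabla\psi(z),\quad z=z(t,y).$$

Direct calculation gives $H(0,\bar y)=\|\bar z\|^2(0,A_0^{-1}u,0,0)$. Thus $(0,\bar y)$ is a fixed point of the smooth map

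$$\Psi(t,y)=\Big(t^2\|H(t,y)\|,\ \frac{SH(t,y)}{\|H(t,y)\|}\Big).$$

*Attraction.* The first row of the Jacobian of $\Psi$ at this point is zero. Let $J$ be the derivative of the second component with respect to $y$.

The map $F$ commutes with a change of sign of any one of the blocks 2, 3, 4, and these sign changes fix $\bar y$. So the derivative of $F^{N-1}$ at $\bar y$ is block diagonal. Also,

$$\nabla^2\psi(\bar z,0,0,0)\,h=2\big((u^Th^2)\bar z,\ (\bar z^Th^1)u,\ 0,\ (u^T\bar z)h^4\big).$$

After multiplication by $A^{-1}$, the contribution of the second block is parallel to $H(0,\bar y)$, so the normalization removes it. Applying $S$, we find that $Jh=(0,0,J_1h^4,J_2h^2)$ for some matrices $J_1,J_2$. Hence $J^3=0$, and the Jacobian of $\Psi$ has spectral radius zero.

It follows that, in a suitable norm, $\Psi$ is a contraction on every sufficiently small open ball about $(0,\bar y)$; cf. [10, Sect. 10.1]. Take $(t_0,y_0)$ in such a ball with $t_0>0$. The points $x_0=t_0y_0$ form an open set. With $(t_j,y_j)=\Psi^j(t_0,y_0)$, we have

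$$S^jx_{jN}=t_jy_j,\qquad t_j\to0,\qquad y_j\to\bar y,\qquad t_{j+1}=(\|\bar z\|^2+o(1))\,t_j^2.$$

Therefore $\ln(1/t_j)\asymp2^j$. For $0\le i<N$, we have $\|x_{jN+i}\|/t_j\to\|F^i(\bar y)\|>0$. So the R-order is exactly $2^{1/N}$. If $N\ge2$, then $\lambda_{jN}$ and $\|x_{jN+1}\|/\|x_{jN}\|$ have positive limits. □

## 5 Examples

The following examples are analytic and involve no computer experiments.

**Example 5.1 (the cap used in [11])** Expanding (4) gives $\Lambda=2v-2+O(1/v)$ as $v\to\infty$. For $v=10^5$, we have $\Lambda\approx2\cdot10^5$. Theorems 4.1 and 4.3 and inequality (17) then give Table 1.

**Table 1** Worst-case R-order for $v=10^5$, with exact Hessians and exact steps

| Condition number | $N(\kappa,v)$ | R-order |
|---|---|---|
| $1<\kappa\le2.5\cdot10^5$ | $1$ | $2$ |
| $2.7\cdot10^5\le\kappa\le2.6\cdot10^{10}$ | $2$ | $\sqrt2$ |
| $\kappa\le5\cdot10^{15}$ | at most $3$ | at least $2^{1/3}$ |

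**Example 5.2 (the threshold $v=1$)** Consider a quadratic run with $v=1$ in which $g_0\neq0$ is not an eigenvector. Let $a_1<a_2$ be the two smallest eigenvalues whose eigenspaces are not orthogonal to $g_0$. We claim that $\lambda_k>0$ for every $k$, and that

$$\lim_{k\to\infty}\|g_k\|^{1/k^2}=a_1/a_2. \tag{18}$$

Thus the convergence is superlinear although the Newton step is never taken.

If $g_k$ is not an eigenvector, Jensen's inequality gives $E_k[a^{-2}]>\rho_k^{-2}$, so $\lambda_k>0$. By (6), $g_{k+1}$ is then not an eigenvector either. Next, $\theta_k=\lambda_k/\rho_k$, and the exact form of (10) gives $\lambda_k\le\rho_k-\rho_{k+1}$. Hence $\lambda_k\to0$.

Let $\tau_k$ be the mass that $E_k$ places outside $a_1$. By (6), $\tau_k^{1/k}\to(a_1/a_2)^2$. On the one hand, $\lambda_k\le\rho_k-a_1=O(\tau_k)$. On the other hand, $t^{-2}$ is strongly convex on $[a_1,2\|A\|]$, so for some $c>0$,

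$$\rho_k^{-2}=E_k[(a+\lambda_k)^{-2}]\ge(\rho_k+\lambda_k)^{-2}+c\,E_k[(a-\rho_k)^2].$$

The last expectation is of exact order $\tau_k$, and $\rho_k^{-2}-(\rho_k+\lambda_k)^{-2}=O(\lambda_k)$. Hence $\theta_k\asymp\lambda_k\asymp\tau_k$. Summing $\ln\theta_k=2k\ln(a_1/a_2)+o(k)$ proves (18).

**Example 5.3 (Steihaug–Toint steps)** Let $f(x)=\frac12x^TAx$ with $B_k=A=\operatorname{diag}(1,\kappa)$. Take $v_0=v\ge1$, $\Delta_{\max}=\infty$ and $\kappa+1>2\sqrt2\,v$. Compute the steps by the truncated conjugate gradient method [4].

Suppose that $g_k$ is a nonzero multiple of $(1,\pm1)^T$. Then $\rho_k=(\kappa+1)/2$, and the gradient at the Cauchy point is a multiple of $(1,\mp1)^T$. In two dimensions, the next iterate lies on the segment from the Cauchy point to the minimizer. So $g_{k+1}$ is also a multiple of $(1,\mp1)^T$. Since $\|x_k\|\ge\|g_k\|/\sqrt2$, we have $\Delta_k\le2\sqrt2\,v\|x_k\|/(\kappa+1)$. Starting from $g_0=(1,1)^T$, we obtain

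$$\|x_k\|\ge\Big(1-\frac{2\sqrt2\,v}{\kappa+1}\Big)^k\|x_0\|.$$

Halving the error therefore takes at least a constant multiple of $\kappa/v$ iterations as $\kappa\to\infty$. For $v>1$, exact steps solve the same problem in at most $\log_\Lambda(3v\kappa)$ iterations. So the residual condition in A2 cannot be replaced by Cauchy decrease. For $v<1$, the convergence is linear already in one dimension.

## 6 Conclusions

Superlinear convergence with the capped Cauchy-length radius does not require an eventually inactive constraint. Under A1–A3, the convergence is R-superlinear precisely when the cap is at least one. For a larger cap, exact Lipschitz Hessians and exact steps, the worst-case R-order is $2^{1/N}$, where $N$ grows like the logarithm of the condition number to the base defined by (4).

These results need accurate boundary steps, and they fail for Steihaug–Toint truncation. They also assume convergence of the iterates and, in the quasi-Newton case, the Dennis–Moré condition. We have not shown that the step count $N+1$ in Theorem 4.2 is optimal.

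## Appendix

*Proof of Lemma 4.3* We build a self-similar run with zero multipliers, compress it to dimension $n$, and perturb it so that the multipliers become positive. The underlying distribution is one of the classical discrete solutions of the log-normal moment problem [3], and the compression is a form of Gauss quadrature.

Put $\beta=1/\Lambda$. On real Laurent series $y(z)=\sum_jy_jz^j$ converging for all $z\ne0$, define

$$\langle y,y'\rangle=\sum_jy_jy_j',\qquad (Ly)(z)=y(\beta z).$$

Let $U$ be the series in (12), and let $U_k=z^kU$. All the $U_k$ have the same norm. From $U(\beta z)=U(z)/z$ and (4),

$$LU_{k+1}=\beta^{k+1}U_k,\qquad\frac{\langle U_k,LU_k\rangle}{\langle U_k,U_k\rangle}=\beta^k\,\frac{\sum_j\beta^{j^2}}{\sum_j\beta^{j(j-1)}}=v\beta^{k+1}. \tag{19}$$

Let $V$ be the $n$-dimensional span of $U_0,\dots,U_{n-1}$. Define a symmetric positive definite operator $\tilde A$ on $V$ by $\langle y,\tilde Ay'\rangle=\langle y,Ly'\rangle$.

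We first bound its condition number. By (12), $U=(1+z)w$, where $w$ has no zeros on the circles $|z|=1$ and $|z|=\sqrt\beta$. Let $0<w_-\le|w|\le w_+$ on both circles. Every $y\in V$ has the form $Pw$, with $P$ a polynomial of degree at most $n$.

By Parseval's identity, $\langle y,y\rangle$ and $\langle y,Ly\rangle$ are the means of $|y|^2$ on the first and second circle, respectively. The mean of $|P|^2$ on the second circle is between $\beta^n$ and $1$ times its mean on the first. So the spectrum of $\tilde A$ lies in

$$\big[(w_-/w_+)^2\beta^n,\ (w_+/w_-)^2\big].$$

With $c_v=2(w_+/w_-)^4$, the condition number of $\tilde A$ is at most $c_v\Lambda^n/2$.

By (19), $\tilde AU_{k+1}=\beta^{k+1}U_k$ for $0\le k\le n-2$. Thus $U_0$ is a cyclic vector of $\tilde A^{-1}$. Consequently

$$M_j:=\langle U_0,\tilde A^jU_0\rangle=\sum_{i=1}^n\omega_i\alpha_i^j,$$

with distinct $\alpha_i>0$ and weights $\omega_i>0$. Again by (19),

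$$\frac{M_{-2k-2}}{M_{-2k}}=\beta^{-2(k+1)},\qquad\frac{M_{1-2k}}{M_{-2k}}=v\beta^{k+1},\qquad0\le k\le n-2. \tag{20}$$

The map from $(\alpha_i,\omega_i)_{i\le n}$ to the $2n$ moments $M_{2-2n},\dots,M_1$ has a nonsingular Jacobian. Otherwise a nonzero Laurent polynomial $\sum_{j=2-2n}^1c_jt^j$ would have $n$ distinct positive double zeros, although it has at most $2n-1$ nonzero roots counted with multiplicity.

By the inverse function theorem, for small $\lambda>0$ there are nearby nodes $\alpha_i'$ and weights $\omega_i'$ with moments

$$M'_{-2k}=M_{-2k},\qquad M'_{1-2k}=M_{1-2k}+\lambda M_{-2k},\qquad0\le k\le n-1.$$

Put $A=\operatorname{diag}(\alpha_i'-\lambda)$ and $g_0=(\sqrt{\omega_i'})_{i\le n}$. For small $\lambda$, the matrix $A$ is positive definite with condition number at most $c_v\Lambda^n$.

Suppose that $k\le n-2$ and $g_k=\lambda^k(A+\lambda I)^{-k}g_0$. By (20),

$$\rho_k=\frac{M'_{1-2k}}{M'_{-2k}}-\lambda=v\beta^{k+1},\qquad\frac{\|(A+\lambda I)^{-1}g_k\|}{\|g_k\|}=\beta^{-(k+1)}=\frac v{\rho_k}.$$

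Hence $\lambda_k=\lambda$, and (6) gives the same formula for $g_{k+1}$. By induction, $g_{n-1}\ne0$. □

*Proof of Lemma 4.4* Take a run with spectrum in $[1,\kappa]$ and $g_{N-1}\ne0$. Then $\lambda_0,\dots,\lambda_{N-2}>0$ and $\lambda_{N-1}=0$. We may suppose that $\|A^{-1}g_{N-1}\|=\Delta_{N-1}$, since otherwise there is nothing to prove.

Let $\nu$ be the measure with $\int\phi\,d\nu=g_0^T\phi(A)g_0$. Append an eigenvalue $a\in[1,\kappa]$ to $A$ and a component $\sqrt\epsilon$ to $g_0$. This replaces $\nu$ by $\nu_\epsilon=\nu+\epsilon\delta_a$, where $\delta_a$ is the unit mass at $a$. With $P_j(t)=\prod_{i<j}(t+\lambda_i)^{-2}$, put

$$G_j=\Big(\int tP_j\,d\nu_\epsilon\Big)^2\int\frac{P_j}{(t+\lambda_j)^2}\,d\nu_\epsilon-v^2\Big(\int P_j\,d\nu_\epsilon\Big)^3.$$

The positive multipliers are determined by $G_0=\dots=G_{N-2}=0$. This system is triangular, and $\partial G_j/\partial\lambda_j<0$. So for small $\epsilon$ the multipliers remain positive and depend smoothly on $\epsilon$. Their derivatives at $\epsilon=0$ are rational functions of $a$ whose finite poles lie among $-\lambda_0,\dots,-\lambda_{N-2}$.

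With $\lambda_{N-1}$ set to zero, $G_{N-1}$ has the sign of $\|A^{-1}g_{N-1}\|-\Delta_{N-1}$. Its total derivative at $\epsilon=0$ is a rational function of $a$. The only term of this function that is singular at $a=0$ is a positive multiple of $a^{-2}P_{N-1}(a)$. The function is therefore not identically zero, and we choose $a\in[1,\kappa]$ where it does not vanish.

Then $G_{N-1}\ne0$ for small $\epsilon>0$. A positive value would give $g_N\ne0$, contrary to the definition of $N$. Hence $G_{N-1}<0$, as required. □
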